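# On deciding whether an Embedded Bayesian Network is valid: a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph with hidden variables is valid for a probability model if some choice of parameters generates that model. For every fixed embedded Bayesian network (a mixed graph without parallel edges), we classify the task of deciding validity from a full probability table over finite domains of any size. Only two cases occur, and a simple graphical test tells them apart. Either the graph generates the same models as an ordinary Bayesian network, and one independence test per vertex decides validity, or the task is NP-hard. Hardness persists under an inverse-polynomial error, even for strictly positive tables that have exactly the independencies of the graph and obey all of its equality constraints. Hidden variables may have any number of children. We also extend the dichotomy for exact testing to two classes of graphs with parallel edges. The instrumental variable model falls on the hard side.

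## 1 Introduction

An expert who proposes a graph with hidden common causes claims that the observed distribution can be produced by mechanisms arranged along that graph. Geiger, Paz and Pearl [GPP94] call the graph *valid* when this claim is true. Without hidden variables, validity is settled by one independence test per vertex. For embedded Bayesian networks, whose bidirected edges stand for hidden causes, they studied a necessary condition: that the independencies of the graph hold in the data. They proved that this condition can take exponentially many tests, and that polynomially many suffice for trees. The difficulty of testing validity itself was left undetermined.

Later work has described the constraints that validity imposes. The independencies can be reduced to local lists and enumerated [Ri03, JETB25], and the remaining equality constraints are known [TP02, Ev18]. Inequality constraints can be derived completely for some graphs [SGES26], and approached through convergent hierarchies in general [NW20, Fra20]. These procedures are expensive, and for certain graphs the expense has an explanation. Pitowsky's theorem on correlation polytopes [Pi91] yields NP-hardness for the graph of a Bell experiment, and Fritz [Fri12] showed how to embed that experiment in a bidirected triangle.

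Such examples do not tell the expert whether the graph at hand can be tested. Hardness does not pass automatically from a graph to one with more edges, because the added edges may let the variables pass information to one another and so escape the constraints.

We answer the question for every embedded Bayesian network. Let $\mathrm{In}(v)$ consist of $v$ and all vertices joined to $v$ by an edge with an arrowhead at $v$. Call the graph *tame* if it has no bidirected triangle and if, for every edge $a\leftrightarrow b$, one of $\mathrm{In}(a)$ and $\mathrm{In}(b)$ contains the other.

Our negative result is that validity is NP-hard for **every** fixed graph that is not tame. The input is the complete probability table, whose size grows with the domains of the variables. The table may be assumed to be strictly positive, to have exactly the independencies of the graph, and to satisfy all of its equality constraints. The hard graphs include trees on four vertices, as well as graphs that assert no independence at all.

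The positive result covers all remaining cases. A tame graph generates the same distributions as a Bayesian network on its observed variables, so one independence test per vertex decides its validity. Unless P = NP, therefore, validity can be tested efficiently exactly when the hidden variables can be dispensed with (Theorem 4).

Both results allow hidden variables with any number of children, with the triangle condition suitably generalized. Like [GPP94], they exclude pairs of vertices joined by both a directed and a bidirected edge. Section 6 lifts this restriction for two classes of graphs.

## 2 Preliminaries

A *network* $G$ is a dag with a set $V$ of $n$ *observed* vertices and any number of *hidden* vertices, which have no parents. We write $pa(v)$ for the observed parents of $v$. We write $a\leftrightarrow b$ when distinct observed vertices have a common hidden parent. Two observed vertices are *adjacent* if a directed or bidirected edge joins them.

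Edges $a\to b$ and $a\leftrightarrow b$ are *parallel*, and a network without parallel edges is *simple*. The E-dags of [GPP94] are the simple networks in which each hidden vertex has two children. An *E-tree* is an E-dag whose adjacencies form a tree.

A *probability model* $P$ is a distribution of the variables $V$ over finite domains. The network $G$ is **valid** for $P$ if $P$ is the marginal on $V$ of a distribution that factorizes along $G$, for some finite domains of the hidden vertices. Infinite hidden domains would give nothing more [RGW18, Fra20]. Equivalently, each observed vertex is a function of its parents and of a private noise variable, where the hidden and noise variables are mutually independent.

The set of models for which $G$ is valid is denoted by $\mathrm{Val}(G)$. For a fixed $G$, the problem VALID$(G)$ takes the full table of a model $P$ with rational entries and asks whether $P\in\mathrm{Val}(G)$.

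An independence statement $I(X,Z,Y)$ holds for $P$ if, for all values of the disjoint sets $X,Y,Z\subseteq V$,

$$P(\mathbf X,\mathbf Y,\mathbf Z)\,P(\mathbf Z)=P(\mathbf X,\mathbf Z)\,P(\mathbf Y,\mathbf Z).\tag{1}$$

It holds in $G$ if $Z$ d-separates $X$ from $Y$, that is, if no trail between them is active given $Z$ [Pe88]. The two sets of statements are denoted by $M(P)$ and $M(G)$. We call $G$ an *I-map* of $P$ if $M(G)\subseteq M(P)$, and we call $P$ *faithful* to $G$ if the two sets are equal.

We use two standard facts. A valid network is an I-map [Pe88]. When all vertices of a dag are binary, almost every choice of its conditional probabilities gives a faithful distribution [Me95].

The total variation distance is denoted by $d(P,Q)$. If $Q$ has larger domains than $P$, then $P$ is extended by zero probabilities. The subnetwork *induced* by $V'\subseteq V$ is obtained by deleting the other observed vertices.

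**Lemma 1** *Let $G'$ be the subnetwork induced by $V'$, and let $P'$ be a model over $V'$. Let $P$ extend $P'$ by giving every other observed variable the constant value $0$. If $P'\in \mathrm{Val}(G')$, then $P\in\mathrm{Val}(G)$. For every $Q\in\mathrm{Val}(G)$ there is $Q'\in\mathrm{Val}(G')$ with $d(P',Q')\le d(P,Q)$.*

**Proof.** The first claim is immediate. For the second, take functions that generate $Q$ and substitute $0$ for each observed argument outside $V'$. The functions of the vertices in $V'$ now generate some $Q'\in\mathrm{Val}(G')$. The old and new systems agree whenever the old one produces $0$ throughout $V\setminus V'$, so $Q'(\omega)\ge Q(\omega,0)$ for every $\omega$. Hence

$$d(P',Q')=\sum_\omega \big(P'(\omega)-Q'(\omega)\big)_+\le\sum_\omega\big(P(\omega,0)-Q(\omega,0)\big)_+=d(P,Q).\qquad\square$$

## 3 Verifying Tame Networks

For an observed vertex $v$, let

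$$\mathrm{In}(v)=\{v\}\cup pa(v)\cup\{w: w\leftrightarrow v\}.$$

An edge $a\leftrightarrow b$ is *crossed* if neither of $\mathrm{In}(a)$ and $\mathrm{In}(b)$ contains the other. A *clique* is a set of observed vertices any two of which are joined by a bidirected edge. A clique with at least three vertices is *hollow* if no hidden vertex is a parent of all its members. A simple network is **tame** if it has no crossed edge and no hollow clique. An E-dag has a hollow clique exactly when it has a bidirected triangle.

For example, the front-door graph, $a\to c\to b$ with $a\leftrightarrow b$, is tame. The chain $x\leftrightarrow a\leftrightarrow b\leftrightarrow y$ is not. Nor is the graph with edges

$$a\to y\to b\to x,\qquad y\to x,\qquad a\leftrightarrow b,\qquad a\leftrightarrow x,$$

in which all vertices are adjacent and no independence statement holds.

Suppose that $G$ is simple and has no crossed edge. List $V$ by nondecreasing $|\mathrm{In}(v)|$, and write $b\Rightarrow a$ if $b\leftrightarrow a$ and $b$ is listed first. In that case $\mathrm{In}(b)\subseteq\mathrm{In}(a)$. Let $D$ be the directed graph on $V$ formed by the directed edges of $G$ within $V$ and the edges $\Rightarrow$. Let $C_b=\{b\}\cup\{a:b\Rightarrow a\}$. Orienting bidirected edges by containment of neighborhoods is an idea used by Drton and Richardson [DR08] to study independence models.

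**Lemma 2** *Let $G$ be a simple network with no crossed edge.*

*(a) If $b\Rightarrow a$, then every parent of $b$ in $D$ is a parent of $a$ in $D$.*

*(b) $D$ is acyclic.*

*(c) Each $C_b$ is a clique, and each clique is contained in some $C_b$.*

**Proof.** (a) Let $y$ be a parent of $b$ in $D$. Since $G$ is simple, $y\ne a$. Since $y\in\mathrm{In}(b)\subseteq\mathrm{In}(a)$, either $y\to a$ or $y\leftrightarrow a$, and we need only exclude $a\Rightarrow y$. If $y\Rightarrow b$, the order of the list excludes it. If $y\to b$, then $b\notin\mathrm{In}(y)$ while $b\in\mathrm{In}(a)$, which excludes it as well.

(b) A shortest directed cycle has length at least three and contains an edge $b\Rightarrow a$. By (a), it can be shortened by skipping $b$, a contradiction.

(c) Suppose that $b\Rightarrow a$ and $b\Rightarrow a'$ with $a\neq a'$. Then $a'\in\mathrm{In}(a)$ and $a\in\mathrm{In}(a')$, and acyclicity forces $a\leftrightarrow a'$. Any clique lies in $C_b$ for its first member $b$. □

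Fix a topological order of $D$, and let $Pre(v)$ be the set of vertices preceding $v$. Let $B_D$ be the set of statements

$$I\big(\{v\},\ pa_D(v),\ Pre(v)\setminus pa_D(v)\big),\qquad v\in V,\tag{2}$$

omitting those whose last set is empty.

**Theorem 1** *Let $G$ be tame and let $P$ be any probability model. The following are equivalent: (i) $G$ is valid for $P$; (ii) $G$ is an I-map of $P$; (iii) $B_D\subseteq M(P)$. In particular, $\mathrm{Val}(G)=\mathrm{Val}(D)$.*

**Proof.** We have already noted that (i) implies (ii).

To derive (iii) from (ii), we show that statement (2) belongs to $M(G)$. Let $\Delta$ be the set of vertices that can be reached from $v$ along bidirected edges within $Pre(v)\cup\{v\}$. Consider a shortest such path $v=c_0,c_1,\dots,c_l$. We have $c_1\Rightarrow c_0$, because $c_1$ precedes $v$. If both $c_i\Rightarrow c_{i-1}$ and $c_i\Rightarrow c_{i+1}$ held, Lemma 2(c) would give a shorter path. So $c_{i+1}\Rightarrow c_i$ for all $i$, and $\mathrm{In}(c_l)\subseteq\mathrm{In}(v)$. Since $\mathrm{In}(v)\cap Pre(v)=pa_D(v)$, the set $\Delta$ and its observed parents lie in $pa_D(v)\cup\{v\}$.

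Suppose that a trail from $v$ to $Pre(v)\setminus pa_D(v)$ is active given $pa_D(v)$. Each of its vertices is an ancestor of an endpoint or of the conditioning set, so its observed vertices lie in $Pre(v)\cup\{v\}$. Follow the trail from $v$ for as long as it uses bidirected edges. We arrive at some $c\in\Delta$, and the next edge is directed. If that edge leaves $c$, then $c\ne v$, so $c\in pa_D(v)$ blocks the trail. If it enters $c$, then its tail lies in $pa_D(v)$ and blocks the trail. Either way we have a contradiction.

Finally, assume (iii). By the chain rule, $P$ factorizes along $D$. It is therefore generated by equations $v=\varphi_v(pa_D(v),\epsilon_v)$ with independent noise variables. When $C_b\neq\{b\}$, store $\epsilon_b$ as a component of a common hidden parent of $C_b$, which exists because no clique is hollow. Otherwise leave $\epsilon_b$ private.

Each vertex $a$ can now compute the values of all its parents $b$ in $D$, in topological order. If $b\to a$, it reads the value directly. If $b\Rightarrow a$, it has access to $\epsilon_b$, and by Lemma 2(a) it has already computed the other arguments of $\varphi_b$. It then applies $\varphi_a$. These functions generate $P$ along $G$. □

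### The Verification Algorithm

**Input:** A simple network $G$ and a probability model $P$.

**Output:** A decision on the validity of $G$ for $P$, or a report that $G$ is not tame.

1. If some bidirected edge is crossed, report "NOT TAME".
2. Construct $D$. If some $C_b$ is hollow, report "NOT TAME".
3. Declare $G$ valid if and only if every statement of $B_D$ holds for $P$.

Lemma 2(c) and Theorem 1 show that the algorithm is correct. Steps 1 and 2 take time polynomial in the size of $G$. Step 3 makes at most $n$ independence tests, each in time polynomial in the size of the table.

## 4 Embedding Games in Networks

We next show that a simple network that is not tame can host an arbitrary two-player game, and that its other edges do not help the players to win.

A *game* has a finite set $J$ of questions, a finite set $A$ of answers, and a set of *winning* pairs of moves. A *move* is a pair $(i,\alpha)\in J\times A$, and we say that it *answers* $i$. A *strategy* consists of two maps from $J$ to $A$, one for each player. It is *perfect* if it wins on all pairs of questions.

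A *box* $R(\alpha,\beta\mid i,j)$ is a conditional distribution of answers in which the marginal of $\alpha$ does not depend on $j$ and the marginal of $\beta$ does not depend on $i$. A box is *local* if it is a mixture of strategies. It is *winning* if it wins with probability one on all pairs of questions.

We add a blank question $0$, which is answered only by a blank move $0$. Every pair of moves that includes a blank one wins. A box extends to the blank question through its marginals, and a local box remains local. Let $m=|J||A|+1$ be the number of moves, and put

$$\pi(0)=1-\frac1{4m},\qquad \pi(i)=\frac1{4m|J|}\quad(i\in J).\tag{3}$$

Let $G$ be simple and not tame. We choose distinguished vertices in one of two ways.

* If $G$ has a crossed edge $a\leftrightarrow b$, choose $x\in\mathrm{In}(a)\setminus\mathrm{In}(b)$ and $y\in\mathrm{In}(b)\setminus\mathrm{In}(a)$. The four vertices are distinct.
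* Otherwise, choose a minimal hollow clique $K=\{a,b,c_1,\dots,c_r\}$, where $r\ge1$.

Given a box $R$, define the model $P_R$ as follows. Draw questions $i$ and $j$ independently from $\pi$, and let $a$ and $b$ be the moves supplied by $R$. In the first case set $x=i$ and $y=j$. In the second case set every $c_l=(i,j)$. All other observed variables are $0$. The device of copying the questions to other vertices is due to Fritz [Fri12]. The frequent blank question serves to neutralize edges such as $b\to x$ and $a\to y$.

**Lemma 3** *If $R$ is local, then $P_R\in\mathrm{Val}(G)$.*

**Proof.** A common hidden parent of $a$ and $b$ carries the random strategy. In the first case, if $x\to a$, then $x$ draws $i$ and $a$ reads it. If $x\leftrightarrow a$, their common hidden parent carries $i$. The question $j$ is treated in the same way. In the second case, minimality gives common hidden parents of $K\setminus\{b\}$ and of $K\setminus\{a\}$, and these carry $i$ and $j$ respectively. □

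For the converse we need a way to extract a perfect strategy from nearly perfect play.

**Lemma 4** *Let $U,W,W'$ be independent, let $a=f_a(U,W)$ and $b=f_b(U,W')$, and let $s\ge|J|$. Suppose that $\xi(W)$ and $\eta(W')$ each take every value in $J$ with probability at least $1/s$. Suppose also that, except with probability $\theta<s^{-4}$, $a$ answers $\xi(W)$, $b$ answers $\eta(W')$, and $(a,b)$ wins. Then the game has a perfect strategy.*

**Proof.** Independently draw $U$, a variable $W_i$ from the law of $W$ given $\xi(W)=i$ for each $i\in J$, and a variable $W'_j$ from the law of $W'$ given $\eta(W')=j$ for each $j\in J$. Each triple $(U,W_i,W'_j)$ is exceptional with probability at most $s^2\theta$. There are at most $s^2$ triples, so for some draw none is exceptional. The moves $f_a(U,W_i)$ and $f_b(U,W'_j)$ then form a perfect strategy. □

**Theorem 2** *Let $G$ be a simple network that is not tame, and let $R$ be a winning box. Let $s\ge\max(20,m,n)$ be such that every nonzero entry of $P_R$ is at least $2/s$. If some $Q\in\mathrm{Val}(G)$ satisfies $d(P_R,Q)\le s^{-6}$, then the game has a perfect strategy.*

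**Proof.** Put $\delta=s^{-6}$. By Lemma 1, we may assume that the distinguished vertices are the only observed ones. Call an outcome *legal* if it has positive probability under $P_R$. Under $Q$, the illegal outcomes have total probability at most $\delta$, and each legal outcome has probability at least $2/s-\delta\ge1/s$. In each of four cases we shall meet the conditions of Lemma 4 with $\theta\le5s\delta<s^{-4}$.

Consider first a crossed edge. No hidden vertex is a parent of both $x$ and $b$, or of both $y$ and $a$. The hidden and noise variables can therefore be grouped into independent variables $U,W,W',T$, whose children lie in $\{a,b\}$, $\{x,a\}$, $\{y,b\}$ and $\{x,y\}$ respectively. Since $G$ is simple, $Q$ is generated by equations

$$a=\begin{cases}f_a(U,W)&\text{if }x\leftrightarrow a,\\ f_a(U,x)&\text{if }x\to a,\end{cases}\qquad b=\begin{cases}f_b(U,W')&\text{if }y\leftrightarrow b,\\ f_b(U,y)&\text{if }y\to b,\end{cases}$$

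$$x=f_x(W,T,b,y),\qquad y=f_y(W',T,a,x).$$

Here $f_x$ and $f_y$ ignore those arguments that are not parents.

*Case 1: $x\leftrightarrow a$ and $y\leftrightarrow b$.* Condition throughout on a value $T=t$ for which the probability of an illegal outcome is at most $\delta$. This does not change the law of $(U,W,W')$, nor that of $(a,b)$. Define

$$\xi(W)=f_x(W,t,0,0),\qquad\eta(W')=f_y(W',t,0,0).$$

In a legal outcome with $b=0$ we have $y=0$, so $a$ answers $x=\xi(W)$. For each question $i$, the event that $a$ answers $i$ and $b=0$ has probability at least $2/s-\delta$. Hence $\Pr[\xi(W)=i]\ge2/s-2\delta\ge1/s$. The same holds for $\eta$.

By (3), each of the events $a\ne0$ and $b\neq0$ has probability at most $1/8+\delta$. Since $2(1/4+2\delta)+1/4<1$, Markov's inequality gives a value $u$ such that

$$\Pr[a=0\mid u]\ge\tfrac12,\qquad\Pr[b=0\mid u]\ge\tfrac12,\qquad\Pr[\text{illegal}\mid u]\le4\delta.$$

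Fix $U=u$. The event that $a$ fails to answer $\xi(W)$ depends only on $W$, and the event $b=0$ depends only on $W'$. Together they imply an illegal outcome, so the first has probability at most $8\delta$. By symmetry, $b$ fails to answer $\eta(W')$ with probability at most $8\delta$. Legal outcomes win, so Lemma 4 applies with $\theta\le20\delta$.

*Case 2: $x\leftrightarrow a$ and $y\to b$.* (The reverse situation is symmetric.) Let $S=(W',T)$. This variable is independent of $(U,W)$, and hence of $a$. For a move $\omega$ that answers $i$, put $\kappa(S,\omega)=f_y(W',T,\omega,i)$. Every legal outcome has $y=\kappa(S,a)$.

Call $\omega$ *possible* if $p=P_R(a=\omega)>0$. Because $R$ is a box, $P_R(a=\omega,y=j)=p\,\pi(j)$. So for each possible $\omega$ and each question $j$,

$$\Pr[\kappa(S,\omega)=j]\cdot Q(a=\omega)\ \ge\ Q(\text{legal},\,a=\omega,\,y=j)\ \ge\ p\,\pi(j)-\delta .$$

Using $p\,\pi(j)\ge2/s$ and $Q(a=\omega)\le\min(1,p+\delta)$, we obtain

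$$\Pr[\kappa(S,\omega)=j]\ge1/s,\qquad\Pr[\kappa(S,\omega)=0]\ge\pi(0)-s\delta.\tag{4}$$

By (3) and (4), with probability at least $1-1/4-ms\delta\ge1/2$ we have $\kappa(S,\omega)=0$ for all possible $\omega$ at once. Among the values of $S$ with this property, choose one, $(w',t)$, given which the probability of an illegal outcome is at most $2\delta$. Put $\xi(W)=f_x(W,t,0,0)$.

Given $S=(w',t)$, a legal outcome has $y=0$ and $b=0$, so $a$ answers $\xi(W)$. The event that $a$ answers $\xi(W)$ does not involve $S$, so its unconditional probability is also at least $1-2\delta$. It follows that $\Pr[\xi(W)=i]\ge2/s-3\delta\ge1/s$ for every $i$.

For $j\in J$, let $E_j$ be the event that $a$ is possible but $f_b(U,j)$ either fails to answer $j$ or fails to win with $a$. This event depends only on $(U,W)$. If it occurs and $\kappa(S,a)=j$, the outcome is illegal. So (4) gives $\Pr[E_j]\le s\delta$. Moreover, $a$ is possible except with probability $\delta$.

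Now apply Lemma 4, with $W'$ replaced by a fresh uniform question $j\in J$, with $b$ replaced by $f_b(U,j)$, and with $\eta$ the identity. We have $\theta\le(s+3)\delta$.

*Case 3: $x\to a$ and $y\to b$.* The edges $a\to y$ and $b\to x$ together would close a cycle, so by symmetry assume that $a\to y$ is absent. Let $S=(W,W',T)$. The only possible observed parent of $y$ is $x$, and if $x\to y$, then acyclicity leaves $x$ with no observed parent. Hence $y=y(S)$ and $x=h(S,b)$ for some functions. Note that $\Pr[y(S)=j]\ge1/s$ for every $j$.

Fix $i,j\in J$. Let $u$ be a value of $U$ for which the outcome

$$(x,y,a,b)=\big(i,\ j,\ f_a(u,i),\ f_b(u,j)\big)\tag{5}$$

is illegal, and put $\omega=f_b(u,j)$. We claim that $\Pr[\text{illegal}\mid u]\ge1/s$.

If $P_R(y=j,b=\omega)=0$, then given $u$ the outcome is illegal whenever $y(S)=j$, and the claim follows. Otherwise $P_R(x=i,y=j,b=\omega)>0$, because $R$ is a box. This event has probability at least $1/s$ under $Q$, and it implies that $y(S)=j$ and $h(S,\omega)=i$. These two equations involve only $S$, so they hold with probability at least $1/s$ given $u$ as well. When they do, the outcome is (5). This proves the claim.

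Thus (5) is illegal for a set of values $u$ of probability at most $s\delta$. Lemma 4 applies with two fresh uniform questions in place of $W$ and $W'$, and with $\theta\le s\delta$.

*Case 4: a hollow clique.* There are no directed edges within $K$, and each hidden or noise variable misses some vertex of $K$. Group these variables into $W$, $W'$ and $U=(U_1,\dots,U_r)$, so that $W$ misses $b$, $W'$ misses $a$, and $U_l$ misses $c_l$. Then $a=f_a(U,W)$ and $b=f_b(U,W')$. Let $q(U,W)$ be the question that $a$ answers, or a dummy symbol if $a$ is not a move.

Resampling $U_l$ leaves $c_l$ unchanged. If the outcomes before and after are both legal, it leaves $q$ unchanged too. Resampling $U_1,\dots,U_r$ in turn therefore gives

$$\Pr[q(U,W)\ne q(\tilde U,W)]\le2r\delta$$

for an independent copy $\tilde U$ of $U$. Choose a value $\tilde u$ that preserves this bound, and put $\xi(W)=q(\tilde u,W)$. Then $\Pr[\xi(W)=i]\ge2/s-(2r+1)\delta\ge1/s$ for every $i$. Define $\eta(W')$ symmetrically. Lemma 4 applies with $\theta\le(4r+1)\delta$. □

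## 5 Verifying Networks That Are Not Tame

A reduction must write down the entire table without knowing a solution to the hard problem. We therefore need a game in which no pair of answers reveals anything about the solution. The following one is a form of the two-prover zero-knowledge protocol of Crépeau et al. [CMSSY20].

**Lemma 5** *From an undirected graph $H$ with $e\ge1$ edges, one can construct in polynomial time a game with $|J|=4e$ and $|A|=9$, and a winning box $R$ whose nonzero entries are at least $1/81$, with the following properties. If $H$ is 3-colorable, then $R$ is local. Otherwise the game has no perfect strategy.*

**Proof.** Give each vertex $v$ of $H$ two *shares*, $z_{v0}$ and $z_{v1}$, with values in $\mathbb Z_3$. A question names an edge and one share of each of its ends. An answer assigns values to these two shares. A pair of moves wins if they agree on every share that both name and if, whenever they name all four shares of an edge $uv$,

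$$z_{u0}+z_{u1}\ne z_{v0}+z_{v1}.$$

Let $R$ be uniform on the winning pairs of answers. Each marginal is uniform on $\mathbb Z_3^2$, so $R$ is a box.

Given a proper coloring, permute its colors uniformly at random, and split each vertex's color uniformly and independently into two shares that sum to it. If two questions name all four shares of an edge, these shares are uniform subject to the displayed condition. In all other cases at most one vertex has both of its shares named, so the named shares are independent and uniform. This mixture of strategies is $R$.

In a perfect strategy, each value that the first player gives to a share equals each value that the second player gives to it. So every share has a single value, and $z_{v0}+z_{v1}$ properly colors the vertices that are not isolated. □

The next fact is standard in the study of Bell inequalities.

**Lemma 6** *Every box is an affine combination of strategies.*

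**Proof.** Let $L$ be the space of real functions $\phi$ on $J\times A$ for which $\sum_\alpha\phi(i,\alpha)$ does not depend on $i$. It is spanned by the stochastic matrices, and hence by the indicator functions of maps from $J$ to $A$. View a box as a matrix indexed by pairs of moves. All its rows and columns lie in $L$, so it lies in $L\otimes L$, which is spanned by the strategies. Normalization forces the coefficients to sum to one. □

An *equality constraint* of $G$, for given domains, is a polynomial in the entries of the table that vanishes on all models in $\mathrm{Val}(G)$ with those domains. Examples are the equations (1) for statements in $M(G)$, and the constraints of [TP02] with denominators cleared.

**Theorem 3** *Let $G$ be a fixed simple network that is not tame. There is a constant $c$ such that, for tables $P$ with $N$ entries, it is NP-hard to distinguish between the following cases:*

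*(a) $P\in\mathrm{Val}(G)$;*

*(b) $d(P,Q)\ge N^{-c}$ for all $Q\in\mathrm{Val}(G)$.*

*This holds even when $P$ is strictly positive, is faithful to $G$, and satisfies every equality constraint of $G$.*

**Proof.** We reduce from 3-colorability [GJ79]. Take the game and box of Lemma 5. Choose an integer $s=O(e^4)$ that meets the conditions of Theorem 2, and put $\delta=s^{-6}$. We perturb $P_R$ in two steps, using a small rational $\lambda>0$.

First, let each of $a$, $b$ and (in the case of a clique) $c_1,\dots,c_r$ independently replace its value, with probability $\lambda$, by a uniform element of its domain. The domain of $a$ and $b$ is the set of moves, that of $x$ and $y$ is the set of questions, and that of $c_l$ is the set of pairs of questions, blanks included. The other domains are $\{0\}$. The resulting model $P^\lambda_R$ is strictly positive. In the proof of Lemma 3 no vertex reads the value of a perturbed vertex, so $P^\lambda_R\in\mathrm{Val}(G)$ for every local $R$.

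Second, make all vertices of $G$ binary, and fix rational parameters in $(0,1)$ that give a faithful distribution. They exist by [Me95], since faithfulness is an open condition. Let $F_\lambda\in\mathrm{Val}(G)$ be the model obtained when every conditional probability that an observed vertex equals $1$ is multiplied by $\lambda$. It is strictly positive, and $F_\lambda(0,\dots,0)\ge1-n\lambda$.

For each statement outside $M(G)$, one of the equations (1) for $F_\lambda$ is a polynomial equation in $\lambda$ that fails at $\lambda=1$, and so has finitely many roots. Hence there is a rational $\lambda_0>0$, depending only on $G$, such that $F_\lambda$ is faithful to $G$ for all $0<\lambda\le\lambda_0$.

Set $\lambda=\min(\lambda_0,\delta/4n)$ and output the product model

$$P=P^\lambda_R\otimes F_\lambda,$$

in which each variable is a pair. As $G$ is fixed, the table of $P$ can be computed in polynomial time. It is strictly positive. Identifying each value $(\omega,0)$ with $\omega$, we have $d(P,P_R)\le2n\lambda\le\delta/2$.

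If $H$ is 3-colorable, then $P\in\mathrm{Val}(G)$, because $\mathrm{Val}(G)$ is closed under such products. If it is not, Theorem 2 shows that $d(P,Q)>\delta/2$ for every $Q\in\mathrm{Val}(G)$. Since $N\ge4e$, we have $\delta/2\ge N^{-c}$ for a constant $c$.

It remains to check the promises in both cases. For fixed $\lambda$, the map $R\mapsto P^\lambda_R\otimes F_\lambda$ is affine and sends all local boxes into $\mathrm{Val}(G)$. An equality constraint composed with this map is a polynomial that vanishes on the convex hull of the strategies. It therefore vanishes on their affine hull, and by Lemma 6 it vanishes at our box. So $P$ satisfies every equality constraint, and in particular $M(G)\subseteq M(P)$.

Conditional mutual information is nonnegative and adds over products, so $M(P)\subseteq M(F_\lambda)=M(G)$. Thus $P$ is faithful to $G$. □

Theorems 1 and 3 together give the main result.

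**Theorem 4** *Let $G$ be a simple network, for instance an E-dag.*

*If $G$ is tame, then $\mathrm{Val}(G)=\mathrm{Val}(D)$ for a dag $D$ without hidden vertices, and VALID$(G)$ is solved in polynomial time by at most $n$ independence tests.*

*If $G$ is not tame, then VALID$(G)$ is NP-hard. Moreover, with no complexity assumption, some model satisfies all independencies and equality constraints of $G$ but lies outside $\mathrm{Val}(G)$.*

*Which case holds can be decided in time polynomial in the size of $G$.*

For trees this contrasts with the efficient algorithms of [GPP94], which verify and recover I-maps.

**Corollary 1** *For an E-tree $G$, VALID$(G)$ is NP-hard if both ends of some bidirected edge receive a further arrowhead, and is in P otherwise. Deciding whether any E-tree is valid for a given strictly positive model is NP-hard, already for four variables.*

**Proof.** The first claim restates tameness for trees. For the second, let $P$ be the table of Theorem 3 for $x\leftrightarrow a\leftrightarrow b\leftrightarrow y$. If $H$ is 3-colorable, this chain is valid for $P$.

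Conversely, suppose that an E-tree $G'$ is valid for $P$. Then $G'$ is an I-map of $P$, and $P$ is faithful to the chain. Nonadjacent vertices of an E-tree can be separated, so $G'$ has the adjacencies of the chain. Neither $I(\{x\},\{a\},\{b\})$ nor $I(\{a\},\{b\},\{y\})$ holds for $P$, so $a$ and $b$ each receive two arrowheads in $G'$. Thus $a\leftrightarrow b$ is crossed in $G'$, with the same $x$ and $y$. Theorem 2, applied to $G'$ with $Q=P$, shows that $H$ is 3-colorable. □

The same criterion tells when quantum hidden causes, in the sense of [HLP14], produce more than classical ones.

**Corollary 2** *A simple network $G$ generates a model outside $\mathrm{Val}(G)$ with quantum hidden vertices if and only if $G$ is not tame.*

**Proof.** Models generated with quantum hidden vertices satisfy the statements of $M(G)$ [HLP14], so Theorem 1 settles the tame case. The magic square game has no perfect strategy, but it has a winning box $R$ obtained by measuring an entangled state [BBT05]. If $G$ is not tame, the construction of Lemma 3 generates $P_R$ with that state in place of the random strategy. By Theorem 2, $P_R\notin\mathrm{Val}(G)$. □

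## 6 Networks with Parallel Edges

The best known network that is not simple is the instrumental variable model, $z\to a\to b$ with $a\leftrightarrow b$ [Pe95]. It is covered by the following theorem.

**Theorem 5** *Let $G$ be any network containing $a\to b$, $a\leftrightarrow b$, and a vertex $z\in\mathrm{In}(a)\setminus\{a,b\}$ that is not adjacent to $b$. Then VALID$(G)$ is NP-hard.*

**Proof.** By Lemma 1 we may assume that $V=\{z,a,b\}$. In any system of functions for $G$, write $b=f(a,U)$, where $U$ comprises the hidden parents and the noise of $b$. Let $W$ comprise those of $z$. Then $U$ and $W$ are independent.

*Case 1: $a\to z$ is absent.* We reduce from 3-colorability of a graph $H$. Let $z$ be a uniform pair consisting of an edge of $H$ and a color $\gamma$. Give the ends of that edge a uniform pair of distinct colors. Let $a$ be uniform among the ends whose color is not $\gamma$, and let $b$ be the color of $a$. This defines $P$.

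If $H$ is 3-colorable, let a common hidden parent of $a$ and $b$ carry a proper coloring with randomly permuted colors. The value of $z$ reaches $a$ through the edge between them, and $P$ is generated.

Conversely, suppose that $P\in\mathrm{Val}(G)$. Fix a value $u$ of positive probability, and give each vertex $v$ of $H$ the color $f(v,u)$. Since $z$ is independent of $U$, every value of $z$ occurs together with $u$. So for every edge and every $\gamma$, some end of the edge has a color other than $\gamma$. The coloring is therefore proper.

*Case 2: $a\to z$ is present.* Then $a\leftrightarrow z$, and $z=h(a,W)$ for some function $h$. We reduce from the following problem, which is NP-hard because it includes 3-Partition [GJ79]. Given positive integers $s_1,\dots,s_r\le B$ in unary, with sum $k=tB$ and $t\ge2$, can they be divided into $t$ groups, each of sum $B$?

Divide $\{1,\dots,k\}$ into intervals of lengths $s_1,\dots,s_r$, called *items*. Divide it also into $t$ intervals of length $B$, called *bins*. Let $a\in\{0,1,2\}$ and $b,z\in\{1,\dots,k\}$, and define $P(a,b,z)$ by

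* $P(0,i,j)=k^{-2}$ when $i$ and $j$ lie in the same item;
* $P(1,i,j)=k^{-2}$ when $i$ and $j$ lie in different bins;
* $P(2,1,1)=1/t-\sum_l s_l^2/k^2$, which is nonnegative.

All other entries are zero.

A solution gives a permutation $\sigma$ of $\{1,\dots,k\}$ that carries each item into a bin. Let $U$ and $W$ be uniform on $\{1,\dots,k\}$. Put $a=0$ if they lie in the same item, $a=1$ if $\sigma U$ and $\sigma W$ lie in different bins, and $a=2$ otherwise. In these three cases let $(b,z)$ be $(U,W)$, $(\sigma U,\sigma W)$ and $(1,1)$ respectively. This generates $P$.

Conversely, suppose that $P\in\mathrm{Val}(G)$. Fix $\alpha\in\{0,1\}$, and let $p_i=\Pr[f(\alpha,U)=i]$ and $p'_j=\Pr[h(\alpha,W)=j]$. Then $P(\alpha,i,j)\le p_ip'_j$. Some permutation $\tau$ satisfies $P(\alpha,i,\tau i)=k^{-2}$ for all $i$, namely the identity or the cyclic shift by $B$. Hence

$$p_i+p'_{\tau i}\ \ge\ 2\sqrt{p_i\,p'_{\tau i}}\ \ge\ 2/k.$$

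Summing over $i$ forces equality throughout, so $p_i=p'_j=1/k$ for all $i$ and $j$. Consequently, whenever $P(\alpha,i,j)=k^{-2}$, the equations $f(\alpha,U)=i$ and $h(\alpha,W)=j$ imply $a=\alpha$ almost surely.

Since $a$ cannot be both $0$ and $1$, the following holds for all $u$ and $w$ of positive probability. If $f(0,u)$ and $h(0,w)$ lie in the same item, then $f(1,u)$ and $h(1,w)$ lie in the same bin. Fixing one $w$ for each item, we see that the item of $f(0,U)$ determines the bin of $f(1,U)$. Both variables are uniform, so the items assigned to each bin have total length $B$. □

**Theorem 6** *Let $G$ be a network in which either (i) no two vertices joined by parallel edges are both adjacent to a third vertex, or (ii) every observed vertex has at most one hidden parent. Then either $\mathrm{Val}(G)=\mathrm{Val}(D)$ for a dag $D$ without hidden vertices, or VALID$(G)$ is NP-hard.*

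**Proof.** Assume that Theorem 5 does not apply. By Theorem 4, it suffices to make $G$ simple without changing $\mathrm{Val}(G)$.

Under (i), each parallel pair $a\to b$, $a\leftrightarrow b$ has $\mathrm{In}(a)=\{a,b\}$. So $a$ has no observed parent, and its hidden parents have no children outside $\{a,b\}$. These hidden vertices can be deleted: $a$ is drawn from its marginal, and $b$ draws their values from their conditional distribution given $a$. Doing this for each parallel pair leaves a simple network.

Under (ii), let $F$ be the set of children of a hidden vertex, and let $a\to b$ be an edge within $F$. Each observed parent $z\notin F$ of $a$ is adjacent to $b$. The edge $z\leftrightarrow b$ is excluded by (ii), and $b\to z$ by acyclicity, so $z\to b$. Move the noise variables of $F$ into the hidden vertex. By induction in topological order, each member of $F$ is then a function of the hidden vertex and of its own parents outside $F$. The directed edges within $F$ can therefore be deleted, and doing this for each $F$ leaves a simple network. □

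## 7 Discussion

Among embedded Bayesian networks, unless P = NP, no graph needs more than independence tests and yet admits an efficient complete test of validity. For any fixed simple network that is not tame, a complete system of short, efficiently checkable refutations would imply NP = coNP. Geiger, Paz and Pearl asked whether faithfulness might allow validity to be verified by few independence tests. If faithfulness is understood as $M(P)=M(G)$, then Theorem 3 shows that for these graphs no number of such tests suffices.

The results also bear on the question of which networks impose inequality constraints. Fritz [Fri12] answered it for E-dags without directed edges. Evans [Ev23] proved that a network imposes none exactly when its model is that of a dag, and Khanna et al. [KAPW24] studied which small networks have this property. Henson, Lal and Pusey [HLP14] gave a sufficient condition and raised the question of its necessity. Their condition asks that certain operations turn $G$ into a dag with the same independencies. The operations include deleting an edge, deleting an isolated hidden vertex, and adding $b\to a$ when $b$ has a hidden parent and every parent of $b$ is a parent of $a$.

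These operations turn a tame $G$ into $D$. Visit the vertices $b$ with $C_b\ne\{b\}$ in topological order of $D$, detach $b$ from all hidden parents except one common to $C_b$, and add the edges from $b$ to the rest of $C_b$. Then discard the hidden vertices. So the construction in Theorem 1 is an instance of theirs, and Theorem 4 shows that their condition is necessary for all simple networks.

Three limitations should be noted. The hardness results use domains of growing size, as they must for a fixed graph, and they give an inverse-polynomial gap rather than a constant one. We do not claim that the hard problems belong to NP. Finally, networks with parallel edges are classified only within the two classes of Theorem 6, and whether the dichotomy holds for all of them is not settled here.
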